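# On the Power of Small-Loss Selection in Feature Learning with Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Training only on the samples of smallest loss is a standard defense against noisy labels. It is usually justified by the observation that networks fit clean samples first. We prove that selection can succeed when no such stage exists, with polynomially fewer samples than early stopping.

We study a two-layer convolutional network on signal-noise data whose labels are correct with average probability $(1+\varepsilon)/2$. Let $n_0$ be the number of clean samples that gradient descent needs. *Without selection*, a leaky ReLU network in high dimension needs $\Omega(n_0/\varepsilon^2)$ samples, even at its best stopping time. *With selection*, two ReLU or leaky ReLU networks that choose samples for each other attain the clean-label error exponent, up to a constant, from $O(n_0+\varepsilon^{-2}\log n)$ samples. This holds for arbitrary instance-dependent flip probabilities of at most $1/2$.

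A single leaky ReLU network of constant width does as well up to logarithmic factors, even when it fits every wrong label throughout training. With completely random labels, selection recovers the true classes up to a swap.

## 1 Introduction

Over-parameterized networks can memorize wrong labels, but they tend to fit the correct ones first (Arpit et al., 2017). Two common remedies rest on this observation. Early stopping ends training before memorization starts. Sample selection trains only on samples of small loss, as in MentorNet (Jiang et al., 2018) and Co-teaching (B. Han et al., 2018).

A. Han et al. (2025) justified both remedies in a feature learning model. When the signal is strong enough, training has a *Stage I* that ends with the network predicting the true label of every training sample. At that moment the test error is small, and the loss separates clean samples from noisy ones.

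In this account, selection works only after the network has solved the problem. It offers nothing beyond early stopping, and there is no reason to repeat it. This leads to our question:

> *Can small-loss selection learn a feature that gradient descent misses at every stopping time?*

| Training | Sample size | Result |
|---|---|---|
| Selection, two networks on split data | $O(n_0+\varepsilon^{-2}\log n)$ | Theorem 4.2 |
| Selection, one network of constant width | $O(n_0\log^4(2/\varepsilon)+\varepsilon^{-2}\log n)$ | Theorem 4.3 |
| Selection, random labels (up to a swap) | $O(n_0\log n)$ | Theorem 4.4 |
| No selection, best stopping time | $\Omega(n_0/\varepsilon^2)$ | Theorem 4.5 |
| Any algorithm, confidence $1-1/n$ | $\Omega(\varepsilon^{-2}\log n)$ | Proposition 4.6 |

*Table 1: Summary of results. The second and fourth rows require a leaky ReLU and polynomially large dimension.*

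**Our main contributions.** We answer the question affirmatively.

- **Label noise has an additive cost.** Repeated selection replaces the product $n_0/\varepsilon^2$ by a sum. The saving can be nearly quadratic, and the tolerated noise rate reaches the information-theoretic limit.
- **Selection does not need Stage I.** It works in a regime where plain gradient descent fits all noisy labels from the first step and predicts at chance.
- **Selection amplifies the signal.** Each step at least doubles the excess of clean over noisy selected samples, until that excess is large. Even the chance excess in random labels is enough to start the process.

## 2 Related Work

**Feature Learning Theory.** We use the data model and signal-noise decomposition of Cao et al. (2022). For ReLU networks, Kou et al. (2023) located the generalization threshold at $n\asymp n_0$ for a fixed flip rate. Guarantees for early stopping under label noise were given by Li et al. (2020) and A. Han et al. (2025). None of these works analyzes training on adaptively selected samples.

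**Label Noise Theories.** Gui et al. (2021) justified class-by-class small-loss ranking for networks close to the population minimizer. Shen and Sanghavi (2019) analyzed iterative trimming in generalized linear models.

The closest results concern retraining linear classifiers on Gaussian mixtures. Das et al. (2025) showed that one round improves the factor $\varepsilon^2$ in the error exponent to about $\varepsilon$, with a sample requirement that still scales as $d/\varepsilon$. Their $d/\varepsilon^2$ minimax bound is for signal norm equal to the noise level, which lies outside our regime. Javanmard et al. (2025) derived optimal multi-round relabeling through approximate message passing, using memory corrections, a fixed flip rate and proportional asymptotics.

**Clustering.** It is classical that a mixture can be clustered first and labeled afterwards (Castelli and Cover, 1995). Ndaoud (2022) and Wu and Zhou (2021) analyze iterative methods for two Gaussians, and Lederman et al. (2026) show how Lloyd's algorithm freezes in high dimension. Feige and Ron (2010) amplified a planted signal by repeatedly removing low-degree vertices.

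*In comparison*, we show that the small-loss rule itself attains the additive sample size in a nonlinear network. It changes no labels and needs no knowledge of the noise rate. To our knowledge, this is the first sample complexity separation between selection and early stopping.

## 3 Problem Setup

**Data and Label Flipping.** Fix $\mu\in\mathbb R^d$. An input is $x=[y\mu,\xi]$, where $y$ is uniform on $\{\pm1\}$ and, independently,
$$\xi\sim\mathcal N\big(0,\sigma_\xi^2(I-\mu\mu^\top/\|\mu\|^2)\big).$$
The observed label $\tilde y$ equals $-y$ with probability $\tau(x)\in[0,1/2]$, where $\tau$ is any measurable function. Put $\varepsilon=1-2\,\mathbb E\tau(x)$. We draw an even number $n$ of independent samples. The sign $s_i=y_i\tilde y_i$ is $+1$ for clean samples and $-1$ for noisy ones.

**Two-Layer CNN.** Let $\sigma(z)=\max\{z,\alpha z\}$ for a fixed $\alpha\in[0,1)$, with $\sigma'(0)=(1+\alpha)/2$. The network is $f(W,x)=g(y\mu)+g(\xi)$, where
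$$g(z)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\,\sigma(\langle w_{j,r},z\rangle).$$
Filters are initialized independently from $\mathcal N(0,\sigma_0^2I)$.

**Gradient Descent with Logistic Loss.** Let $\psi(z)=1/(1+e^z)$ and $\psi_i=\psi(\tilde y_if(W,x_i))$. A step on $S\subseteq[n]$, with learning rate $m\eta$ and weight decay $\lambda\in[0,1/2]$, is
$$w_{j,r}\leftarrow(1-\lambda)w_{j,r}+\frac\eta n\sum_{i\in S}\psi_i\,j\tilde y_i\Big[\sigma'(\langle w_{j,r},y_i\mu\rangle)y_i\mu+\sigma'(\langle w_{j,r},\xi_i\rangle)\xi_i\Big].\tag{1}$$

**Sample Selection.** Fix integers $1\le k<B$ and split the data into two halves. Let $N$ be the largest multiple of $B$ such that each half has at least $N$ samples of each observed label. The first $N$ of each label in the two halves form pools $Q_0$ and $Q_1$.

Step $t$ trains on a subset $S_t$ of a pool $I_t$ and produces $W^{(t+1)}$. Step $0$ is a warm-up with $S_0=I_0$. For $t\ge1$, each observed class of $I_t$ is partitioned afresh, uniformly at random, into groups of size $B$. From each group, $S_t$ keeps the $k$ samples of smallest loss under $W^{(t)}$, with ties broken by index.

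We consider three protocols.

- *Self-teaching:* $I_t=Q_0\cup Q_1$, and (1) is applied to $W^{(t)}$.
- *Co-teaching:* $I_t=Q_0\cup Q_1$, and (1) is applied to $W^{(t-1)}$. Thus two networks, initialized at $W^{(-1)}$ and $W^{(0)}$, take turns selecting for each other.
- *Split co-teaching:* as in co-teaching, but $I_t=Q_{t\bmod2}$.

The groups play the role of the mini-batches of B. Han et al. (2018). Ranking within classes follows Gui et al. (2021), and splitting the data follows Kim et al. (2023).

**Evaluation.** The test error is $L^{0-1}(W)=\mathbb P(yf(W,x)<0)$ on a fresh sample.

## 4 Main Results

**Notations.** Put
$$n_0=\frac{\sigma_\xi^4d}{\|\mu\|^4},\qquad\Lambda=\sqrt{n/n_0},\qquad\mathrm{SNR}=\frac{\|\mu\|}{\sigma_\xi\sqrt d},\qquad D=\|\mu\|+2\sigma_\xi\sqrt d .$$
Then $n\,\mathrm{SNR}^2=\Lambda\sqrt{n/d}$. Let $\Lambda_*=\Lambda$ for split co-teaching and $\Lambda_*=n\,\mathrm{SNR}^2$ for the other two protocols.

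Training lasts $T$ steps, $H=\min\{T,1/\lambda\}$, and $\delta\in(0,1/2]$. All constants depend only on $B$ and $\alpha$. The positive constants $c,C'$ may change between occurrences, and $C$ is sufficiently large and chosen last.

**Condition 4.1.**

1. $d\ge2n$ and $n\ge C\log^2(nmT/\delta)$.
2. $Cn^5m^2H^2D^4\eta^2/(\delta\sigma_\xi)\le\sigma_0\sqrt d\le\eta\sigma_\xi/(Cn)$.

**Remarks on Condition 4.1.** The second item can be met whenever $\eta$ is below an inverse polynomial. It keeps the logits small. This does not slow training down, because selection uses only the order of the losses. Training is not lazy: in Theorem 4.2, the component of every filter along $\mu$ grows by a factor $\Omega(n)$.

### 4.1 Feature Learning Process with Sample Selection

Let $T_0=\lceil\log_2(20/\varepsilon)\rceil$.

**Theorem 4.2.** *Consider any of the three protocols under Condition 4.1, with $T\ge T_0$. Suppose*
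$$\Lambda_*\ge CH\qquad\text{and}\qquad\varepsilon^2n\ge C\log(n/\delta).$$
*With probability $1-O(\delta)$, the following hold for all $T_0\le t\le T$.*

1. *Every filter learns the signal: $j\langle w^{(t)}_{j,r},\mu\rangle\ge c\eta\|\mu\|^2$.*
2. *$L^{0-1}(W^{(t)})\le2\exp(-c\Lambda^2/H^2)$.*
3. *For all but $C'nH^2/\Lambda_*^2$ samples in $I_t$, the loss is below $\log2$ exactly when the sample is clean.*

**Insights from Theorem 4.2.** With constant weight decay, $H=O(1)$. Split co-teaching then has error at most $2e^{-cn/n_0}$ as soon as
$$n\gtrsim n_0+\varepsilon^{-2}\log(n/\delta).$$
The exponent does not depend on the noise rate. Without weight decay, taking $T=T_0$ costs a factor $T_0^2$ on $n_0$.

For the other two protocols, the theorem needs $n\,\mathrm{SNR}^2\gtrsim1$, the scale studied by A. Han et al. (2025). The next result removes this requirement for leaky ReLU.

**Theorem 4.3.** *Consider self-teaching or co-teaching under Condition 4.1, with $\alpha>0$, $\lambda=0$ and $T=T_0$. Suppose $d\ge Cn^2T^2\log(n/\delta)$, $n\ge Cm^4T^2\log^2(n/\delta)$,*
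$$\Lambda\ge Cm^2T^2\qquad\text{and}\qquad\varepsilon^2n\ge C\log(n/\delta).$$
*With probability $1-O(\delta)$, some $t\le T$ satisfies*
$$L^{0-1}(W^{(t)})\le2\exp\big(-c\Lambda^2/(mT)^4\big).$$
*If also $Tn\,\mathrm{SNR}^2\le1/C$, then on the same event the self-teaching network fits every observed label in its pool at every step $1\le t\le T$.*

So a network can agree with all its wrong labels and still use its losses to favor the correct ones. In fact, the labels need not carry any information.

**Theorem 4.4.** *Let $\tau\equiv1/2$. Consider any of the three protocols under Condition 4.1, with $\delta\ge n^{-1/2}$ and $\Lambda_*\ge CH\sqrt{\log(n/\delta)}/\delta$. With probability $1-O(\delta)$, there is a sign $\omega$ such that $\omega f(W^{(t)},\cdot)$ has test error at most $2\exp(-c\Lambda^2/H^2)$ for all $\log_2(2n)\le t\le T$.*

**Insights from Theorem 4.4.** Selection finds the classes from the inputs, and the labels only decide which class gets which name. These two tasks account for the two terms in the sample size.

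### 4.2 Feature Learning Process without Sample Selection

Let $\Phi$ be the standard normal distribution function.

**Theorem 4.5.** *Let $\alpha>0$ and $\tau\equiv(1-\varepsilon)/2$. Train one network by (1) with $S=[n]$, any $\lambda\in[0,1/2]$, any $0<\eta\le\sqrt n/(\sigma_\xi^2d)$, and $\sigma_0\sqrt d\le\eta\sigma_\xi/(Cn)$. Suppose*
$$1\le n_0\le n,\qquad n\ge C\log(1/\delta),\qquad d\ge Cn^3\log(nm/\delta)\log^2(3T).$$
*With probability $1-O(\delta)$, at every step $1\le t\le T$ the network fits all observed labels, and*
$$L^{0-1}(W^{(t)})\ge\Phi\Big(-C'\Lambda\big(\varepsilon+\sqrt{\log(1/\delta)/n}\big)\Big).$$

The horizon $T$ may be exponentially large. There is no Stage I here, and the loss threshold $\log2$ rejects no sample. Taking $\varepsilon=1$ shows that clean labels give an error exponent of order at most $\Lambda^2$, which Theorem 4.2 matches.

**A nearly quadratic separation.** Fix $\alpha>0$ and $m$. Let $n_0\to\infty$ with $\varepsilon=n_0^{-1/2}$, $d=n_0^9$ and $\delta=1/n_0$.

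- Split co-teaching has vanishing error with $O(n_0\log n_0)$ samples.
- Self-teaching has vanishing error at some step with $O(n_0\log^5n_0)$ samples.
- Plain gradient descent has error at least $1/2-o(1)$ at all steps $1\le t\le e^{n_0}$ whenever $n_0\le n=o(n_0^2)$.

Finally, a standard two-point argument shows that our condition on $\varepsilon$ is optimal up to a constant when $\delta\le1/n$.

**Proposition 4.6.** *Let $\tau\equiv(1-\varepsilon)/2$ with $\varepsilon\le1/2$. For one of the signals $\pm\mu$, any given algorithm outputs a classifier of error at least $1/2$ with probability at least $\frac14e^{-3n\varepsilon^2}$.*

## 5 Proof Sketch

**Technical Novelty.** Define the *excess* $M_t=\sum_{i\in S_t}s_i$. It may start near $\sqrt n$, and the same samples are reused at every step. We must therefore control the dependence between selection and label noise at nearly the scale of random fluctuations. We do so by revealing whether a sample is clean only when this could change a selection. The idea that only close comparisons leak information is familiar from adaptive data analysis (Dwork et al., 2015).

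### 5.1 Feature Learning Process with Sample Selection

Let $\nu_i=\tilde y_ig(\xi_i)$ and $\Gamma=g(\mu)-g(-\mu)$. The margin of sample $i$ is
$$\tilde y_if(W,x_i)=\tilde y_i\,\frac{g(\mu)+g(-\mu)}2+\nu_i+s_i\frac\Gamma2.\tag{2}$$
The first term is constant within a group, so selection ranks by $\nu_i+s_i\Gamma/2$.

The *linearized run* replaces every $\psi_i$ in (1) by $1/2$, and uses the same data, initialization and partitions as the true run. In this run, $\nu$ depends on the signs $s_i$ only through earlier selected sets, and $\Gamma$ only through earlier excesses. The next lemma covers every process with this structure.

**Lemma 5.1 (Amplification).** *There are constants $C_0$ and $0<c_*\le1/(40B)$ with the following property. Let $s_1,\dots,s_n$ be independent signs with nonnegative means, and let $R_0=\{i:\mathbb Es_i>1/2\}$. Let each pool $I_t$ consist of two fixed classes whose common size is a multiple of $B$ and at least $n/10$.*

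*Let $S_0=I_0$. For $t\ge1$, let $S_t$ keep the $k$ largest values of $\nu^{(t)}_i+s_i\Gamma_t/2$ in each random group. Here $\nu^{(t)}$ is a deterministic function of $S_0,\dots,S_{t-1}$, and $\Gamma_t$ is a deterministic function of $M_0,\dots,M_{t-1}$.*

*Let $J,M_*\ge1$ and $K,\ell>0$. Assume the following for $1\le t\le\log_2(n/M_*)$ and all arguments of these functions.*

- *(A1) Some $J$ intervals of length $\ell$ contain $\nu_i^{(t)}$ for all but $n/100$ indices $i\in I_t$.*
- *(A2) If $M_0,\dots,M_{t-1}\ge1$, then $\Gamma_t\ge KJ\ell M_{t-1}/n$.*

*Assume also*
$$K\ge C_0,\qquad KM_*\ge C_0\sqrt{n\log(n/\delta)},\qquad n\ge C_0J^2\log^2(n/\delta),\qquad|R_0|\le40M_*.$$
*Then, outside an event of probability $\delta$, the inequality $M_0\ge M_*$ implies that there is $t_*\le\log_2(n/M_*)$ with $M_t\ge2M_{t-1}$ for $1\le t\le t_*$ and $M_{t_*}\ge c_*n/J$.*

**Two-Stage Analysis.** In the first stage, Lemma 5.1 drives up the excess in the linearized run. Anti-concentration of the initialization shows that the true run makes exactly the same selections. In the second stage, the signal dominates most of the $\nu_i$, and a direct argument keeps the excess of order $n$.

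For Theorem 4.3, a sample's own contribution to its margin can be far larger than the signal. However, this contribution takes only $O(Tm^2)$ values. Comparisons between samples that share a value are enough for amplification.

### 5.2 Feature Learning Process without Sample Selection

Without selection, all loss derivatives stay within a factor $1+O(n^{-1/2})$ of one another. Clean and noisy samples therefore keep canceling in the signal direction, while their noise components accumulate.

## 6 Conclusion and Limitations

In the signal-noise model, repeated small-loss selection is itself a mechanism of feature learning. It makes the cost of label noise additive, and it can succeed when early stopping does not.

**Limitations.** We treat two classes, a fixed second layer and noise orthogonal to the signal. The upper bounds use small logits, class-wise ranking and one gradient step per pass. The lower bound for gradient descent needs a leaky ReLU and high dimension. Because the signal patch is noiseless, $n_0$ is a benchmark for gradient descent rather than an information-theoretic barrier. We report no experiments.

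## Appendix A. Preliminary Lemmas

Let $\Xi=[\xi_1,\dots,\xi_n]$ and $E=\Xi^\top\Xi-\sigma_\xi^2dI$. The hypotheses of each theorem imply $\Lambda\ge1$ and $d\ge2n$, and hence $\|\mu\|\ge\sigma_\xi$.

**Lemma A.1.** *Under the hypotheses of any of the theorems, with probability $1-O(\delta)$:*

1. *All singular values of $\Xi$ lie in $[c\sigma_\xi\sqrt d,\,2\sigma_\xi\sqrt d]$.*
2. *$\|E\|_2\le C'\sigma_\xi^2\sqrt{nd}$ and $\max_{i,i'}|E_{ii'}|\le C'\sigma_\xi^2\sqrt{d\log(n/\delta)}$.*
3. *Every initial filter has norm at most $\iota:=\eta\sigma_\xi/(16n)$.*

*Proof.* In an orthonormal basis of $\mu^\perp$, the matrix $\Xi/\sigma_\xi$ is standard Gaussian of size $(d-1)\times n$. With probability at least $1-2e^{-u^2/2}$, its singular values lie within $\sqrt n+u$ of $\sqrt{d-1}$ (Davidson and Szarek, 2001). Taking $u=\sqrt n/10$ gives item 1 and the operator norm bound.

Bernstein's inequality and a union bound give the entrywise bound. They also bound all initial norms by $2\sigma_0\sqrt d\le\iota$. ∎

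**Lemma A.2.** *Given all $(\xi_i,\tilde y_i)$, the signs $s_i$ are independent with means $\varepsilon_i\ge0$. With probability $1-O(e^{-cn})$, we have $N\ge n/10$. With probability $1-O(e^{-c\varepsilon^2n})$, we have $M_0\ge\varepsilon n/10$ and $|\{i:\varepsilon_i>1/2\}|\le4\varepsilon n$.*

*Proof.* For $j=\pm1$,
$$\mathbb P(s=1,\tilde y=j\mid\xi)=\frac{1-\tau([j\mu,\xi])}2,\qquad\mathbb P(s=-1,\tilde y=j\mid\xi)=\frac{\tau([-j\mu,\xi])}2.$$
Hence $\varepsilon_i\ge0$, $\mathbb P(\tilde y=j)\in[1/4,3/4]$, and $\mathbb E[s\,\mathbf 1(\tilde y=j)]=\varepsilon/2$.

Each half thus contains at least $n/8$ samples of each label in expectation. Given observed labels for which $N\ge n/10$, the mean of $M_0$ is at least $(2\varepsilon/3)(n/5)$. Markov's inequality gives $\mathbb P(\varepsilon_i>1/2)\le2\varepsilon$. All three bounds now follow from Hoeffding's inequality. ∎

## Appendix B. Analysis with Sample Selection

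We assume Condition 4.1, the event of Lemma A.1, and $N\ge n/10$. Put $U=\eta\|\mu\|^2$ and $\gamma_{j,r}=j\langle w_{j,r},\mu\rangle$. Note that $U/\Lambda=\eta\sigma_\xi^2\sqrt{d/n}$. Since $\sigma(z)-\sigma(-z)=(1+\alpha)z$,
$$\Gamma=\frac{1+\alpha}m\sum_{j,r}\gamma_{j,r}.\tag{3}$$

### B.1 Scale of Coefficients

The gradient term in (1) has norm at most $\eta D$. So every filter has norm at most $\iota+H\eta D\le2H\eta D$, and $|f(W,x_i)|\le4H\eta D^2$. By Condition 4.1,
$$|\psi_i-1/2|\le H\eta D^2\le1/(8n).\tag{4}$$

**Lemma B.1.** *In both runs, if $M_0,\dots,M_{t-1}\ge1$, then*
$$\gamma^{(t)}_{j,r}\ge\frac{UM_{t-1}}{16n}\quad\text{for all }j,r,\qquad\Gamma_t\ge\frac{UM_{t-1}}{8n}.$$
*Given all $(\xi_i,\tilde y_i)$ and the initialization, the linearized run has the form required in Lemma 5.1.*

*Proof.* A step multiplies $\gamma_{j,r}$ by $1-\lambda$ and adds
$$\frac Un\sum_{i\in S_t}\psi_is_i\,\sigma'(y_i\langle w_{j,r},\mu\rangle).\tag{5}$$
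Selection is balanced, so $\sum_{i\in S_t}s_iy_i=\sum_{i\in S_t}\tilde y_i=0$. Therefore $\sum_{i\in S_t:\,y_i=y}s_i=M_t/2$ for both values of $y$.

We have $\sigma'(z)+\sigma'(-z)=1+\alpha$ for all $z$. So when $\psi_i\equiv1/2$, the increment (5) equals $\theta M_t$, where $\theta=(1+\alpha)U/(4n)$. In the true run, (4) shows that it differs from $\theta M_t$ by at most $\theta/2$.

Initially $|\gamma_{j,r}|\le\iota\|\mu\|\le\theta/4$. All increments are positive, and the last is at least $\theta M_{t-1}/2$. Hence $\gamma^{(t)}_{j,r}\ge\theta M_{t-1}/4$, and (3) bounds $\Gamma_t$.

In the linearized run, this recursion expresses $\Gamma_t$ as a function of the earlier excesses. Since $\xi_i\perp\mu$, the update orthogonal to $\mu$ involves only the orthogonal components, the selected set and the pairs $(\xi_i,\tilde y_i)$. Together with (2), this gives the last claim. ∎

Write the component of a filter orthogonal to $\mu$ as
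$$w^\perp_{j,r}=\beta\,w_{j,r}^{\mathrm{init},\perp}+\sum_i\rho_{j,r,i}\xi_i,\qquad0<\beta\le1,\quad0\le j\tilde y_i\rho_{j,r,i}\le H\eta/n.$$
The *self-term* of sample $i$ is
$$\nu_i^\circ=\frac{\tilde y_i}m\sum_{j,r}j\,\sigma(\sigma_\xi^2d\,\rho_{j,r,i}).$$

**Lemma B.2.** *In both runs, for all $t\le T$ and arbitrary earlier sets $S_u\subseteq I_u$,*
$$\sigma_\xi\|w_{j,r}^\perp\|\le\frac{C'HU}\Lambda,\qquad\|\nu-\nu^\circ\|_2\le\frac{C'\sqrt n\,HU}\Lambda,\qquad\sum_{i\in I_t}\nu_i^2\le\frac{C'nH^2U^2}{\Lambda_*^2}.$$

*Proof.* We have $\|\rho_{j,r}\|_2\le H\eta/\sqrt n$, so Lemma A.1 gives the first bound. Next,
$$\|\Xi^\top w_{j,r}-\sigma_\xi^2d\,\rho_{j,r}\|_2\le\|E\|_2\|\rho_{j,r}\|_2+\|\Xi\|_2\,\iota\le C'\sqrt n\,HU/\Lambda.$$
The second bound follows because $\sigma$ is $1$-Lipschitz.

In split co-teaching, $W^{(t)}$ has never been trained on $I_t$, so $\nu^\circ$ vanishes there. In the other protocols, $|\nu_i^\circ|\le2H\eta\sigma_\xi^2d/n=2HU/\Lambda_*$ and $\Lambda_*\le\Lambda$. Either way the third bound follows. ∎

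**Lemma B.3.** *If $\gamma^{(t)}_{j,r}\ge aU>0$ for all $j,r$, then $yg(y\mu)\ge aU$ for $y=\pm1$, and*
$$\mathbb P\big(yf(W^{(t)},x)\le0\big)\le2\exp(-ca^2\Lambda^2/H^2).$$

*Proof.* First, $yg(y\mu)=\frac1m\sum_r[\sigma(\gamma_{y,r})-\sigma(-\gamma_{-y,r})]\ge aU$.

For a fresh $\xi$, the quantity $|g(\xi)|$ is at most twice the average of the $2m$ variables $|\langle w_{j,r},\xi\rangle|$. By Lemma B.2, each inner product is a centered Gaussian with standard deviation at most $\varsigma=C'HU/\Lambda$. Jensen's inequality gives $\mathbb E\exp(g(\xi)^2/(16\varsigma^2))\le\sqrt2$. Markov's inequality then bounds $\mathbb P(|g(\xi)|\ge aU)$. ∎

### B.2 Comparison with the Linearized Run

**Lemma B.4.** *Outside an event of probability $\delta$, the following holds for every $t\le\min\{\log_2n,T-1\}$. If the linearized run has $M_0,\dots,M_{t-1}\ge1$, then both runs select the same sets $S_0,\dots,S_t$.*

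*Proof.* Let $\zeta=H^2\eta^2D^4$. We first show that, except with probability $\delta$, the linearized run has two properties throughout this time range.

- (i) Every noise preactivation, including those at initialization, satisfies $|\langle w_{j,r},\xi_i\rangle|>\zeta$.
- (ii) If $i\ne i'$ share a group and some filter of the selecting network has $\sigma'(\langle w_{j,r},\xi_i\rangle)>0$, then their margins differ by more than $4\zeta$.

Fix the data and partitions, a sample $i$, and one filter of one network. By Lemma A.1, there is a unit vector $v$ orthogonal to $\mu$ and to all $\xi_{i'}$ with $i'\ne i$, such that $\langle v,\xi_i\rangle\ge c\sigma_\xi\sqrt d$. Condition on all initial weights except the component $z\sim\mathcal N(0,\sigma_0^2)$ of this filter along $v$.

The *record* before step $t$ lists the earlier selected sets and the slopes that this filter used on $\xi_i$. For a fixed record, all other filters are independent of $z$. This filter equals a fixed vector plus $\beta zv$, where $\beta\ge2^{-t}$. So only one preactivation and only the margin of $i$ vary with $z$.

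The next selected set therefore has at most two possible values, and the next slope has at most three. As $z$ ranges over $\mathbb R$, there are at most $6^t$ records.

For each record, the preactivation is affine in $z$ with slope at least $c2^{-t}\sigma_\xi\sqrt d$. On the interval where $\sigma'>0$, the margin of $i$ is monotone with absolute slope at least $c2^{-t}\sigma_\xi\sqrt d/m$. Each individual violation of (i) or (ii) thus has probability at most
$$C'12^tm\zeta/(\sigma_0\sigma_\xi\sqrt d).$$
Sum over times, filters, samples and group partners, using $12^{\log_2n}\le n^4$. The total is at most $C'n^5m^2\zeta/(\sigma_0\sigma_\xi\sqrt d)\le\delta$.

Now assume (i) and (ii), and induct on $t$. Suppose the two runs used the same sets and the same noise slopes before step $t$. With $\psi_i\equiv1/2$, the signal increment is $\theta M_u$ whatever the signal slopes are. So by (4), corresponding gradient terms differ by at most $\eta D\cdot H\eta D^2$. At time $t$, corresponding filters differ by at most $\zeta/D$, noise preactivations by at most $\zeta$, and margins by at most $2\zeta$.

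By (i), the noise slopes still agree. Every pair covered by (ii) is ranked the same way in both runs. For any other pair, $\alpha=0$ and $\nu_i=\nu_{i'}=0$ in both runs. Its margin difference is $(s_i-s_{i'})\Gamma_t/2$, and $\Gamma_t>0$ in both runs by Lemma B.1. Hence the selected sets agree. ∎

### B.3 First Stage

*Proof of Lemma 5.1.*

**Step 1: Fixing the excesses.** Fix $t\le\log_2(n/M_*)$ and integers $a_0,\dots,a_{t-1}\in[1,n]$. Consider the auxiliary process that uses $\Gamma_u(a_0,\dots,a_{u-1})$ at each step $u\le t$. These numbers are deterministic, and they are positive by (A2).

Call a group *critical* if its selected subset is not the same for all $2^B$ assignments of signs to its members. Start by revealing the signs in $R_0$. At step $u$, reveal the signs in all critical groups, and let $R_u$ be the set revealed so far.

By induction, the partitions and the signs in $R_{u-1}$ determine $S_0,\dots,S_{u-1}$. They therefore determine $\nu^{(u)}$ and the critical groups at step $u$. Every decision to reveal a sign thus depends only on the partitions and previously revealed signs. So, given the partitions up to step $t$ and the signs in $R_{t-1}$, the unrevealed signs are independent with their original laws.

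Call a group at step $t$ *fresh* if it is disjoint from $R_{t-1}$. Let $P_t$ be the number of fresh critical groups. At most $|R_{t-1}|$ groups are not fresh, and each of them adds at most $B-1$ indices. Hence
$$|R_t|\le B(|R_{t-1}|+P_t).\tag{6}$$

**Step 2: Critical groups increase the excess.** Let $\Delta\ge\sqrt n$, and let $S_t^0$ be the set selected by ranking $\nu^{(t)}$ alone. This set is fixed under the conditioning above. By Hoeffding's inequality, except with probability $e^{-c\Delta^2/n}$,
$$\sum_{i\in S_t^0}s_i\ge-|R_{t-1}|-\Delta.$$

Suppose $i\in S_t\setminus S_t^0$ and $i'\in S_t^0\setminus S_t$ lie in one group. Adding $s\Gamma_t/2$ has reversed their order, which forces $s_i=1$ and $s_{i'}=-1$. So passing from $S_t^0$ to $S_t$ never lowers a group's sum of signs, and raises it whenever the selection changes.

In a fresh group, every sign pattern has probability at least $c_1:=4^{-B}$. The selection therefore changes with probability at least $c_1$ in each fresh critical group, independently across groups. A second use of Hoeffding's inequality gives
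$$M_t\ge c_1P_t-|R_{t-1}|-2\Delta,\tag{7}$$
except with probability $2e^{-c\Delta^2/n}$ in total.

**Step 3: Many groups are critical.** Condition on what was revealed before the partition at step $t$, and suppose $|R_{t-1}|\le n/100$. Take one class of $I_t$, and remove $R_{t-1}$ and the exceptions in (A1). Rank the remaining indices by $\nu^{(t)}$. Divide them into top, middle and bottom blocks, each of size at least $n/50$.

Their values can be covered by $L$ half-open cells of length $\Gamma_t$, where (A1) and (A2) give
$$L\le J(1+\ell/\Gamma_t)\le J+\frac n{Ka_{t-1}}.$$
By Cauchy–Schwarz, at least $(n/50)^2/L-n$ ordered pairs of distinct middle indices share a cell.

Consider a group made of such a pair, $k-1$ top indices and $B-k-1$ bottom indices. It is fresh. With all signs equal, the lower member of the pair is rejected. If that member alone has sign $+1$, it is selected. So the group is critical.

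A given random group has this form with probability at least $c/L-C'/n$. The expected number of fresh critical groups in this class is therefore at least $cn/L-C'$.

This number is a function of a uniform permutation of at most $n$ elements, and a transposition changes it by at most $2$. Such a function falls more than $u$ below its mean with probability at most $e^{-cu^2/n}$ (Maurey, 1979). Hence, for a constant $c_2>0$ and except with probability $e^{-c\Delta^2/n}$,
$$P_t\ge c_2\min\{n/J,\,Ka_{t-1}\}-\Delta.\tag{8}$$

**Step 4: Returning to the actual process.** Take $\Delta=\Delta_t:=C'\sqrt{nt\log(n/\delta)}$ with $C'$ large. There are at most $n^t$ sequences $(a_0,\dots,a_{t-1})$. By a union bound, except with probability $\delta$, the conclusions of Steps 2 and 3 hold for all $t$ and all sequences.

If the actual excesses $M_0,\dots,M_{t-1}$ are positive, the auxiliary process with $a_u=M_u$ coincides with the actual process through step $t$. So (6) and (7) apply to the actual process, and so does (8) when $|R_{t-1}|\le n/100$.

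**Step 5: Induction.** Set
$$C_1=4B/c_1,\qquad C_2=4(C_1+2)/c_1,\qquad c_*=\min\{c_2/C_2,\,1/(100C_1)\}.$$
We maintain $M_t\ge2^tM_*$ and $|R_t|\le C_1M_t$ until the excess first reaches $c_*n/J$. Both hold at $t=0$.

Suppose they hold through step $t-1$ and $M_{t-1}<c_*n/J$. Then $t\le\log_2(n/M_*)$ and $|R_{t-1}|\le n/100$. Put $X=c_2\min\{n/J,KM_{t-1}\}$. For $C_0$ large,
$$X\ge C_2M_{t-1}\qquad\text{and}\qquad X\ge C_2\Delta_t.$$
The first inequality uses $K\ge C_0$ and the choice of $c_*$. The second uses $t\le\log_2n$ together with
$$KM_{t-1}\ge2^{t-1}C_0\sqrt{n\log(n/\delta)},\qquad n/J\ge\sqrt{C_0n}\,\log(n/\delta).$$

By (8), $P_t\ge X/2$. By (7),
$$M_t\ge c_1P_t-\frac{C_1+2}{C_2}X\ge\frac{c_1}2P_t\ge\frac{c_1}4X\ge2M_{t-1}.$$
Finally, $|R_{t-1}|\le C_1X/C_2\le P_t$, so (6) gives $|R_t|\le2BP_t\le C_1M_t$. Since $M_t\le n$, the induction stops by step $\log_2(n/M_*)$. ∎

### B.4 Second Stage and Proofs of the Upper Bounds

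*Proof of Theorem 4.2.* Condition on all $(\xi_i,\tilde y_i)$ and the initialization. By Lemma B.2 and Markov's inequality, the linearized run satisfies (A1) with $J=1$ and $\ell=C'HU/\Lambda_*$. By Lemma B.1, it satisfies (A2) with $K=c\Lambda_*/H$.

Take $M_*=\varepsilon n/10$. Lemma A.2 and the hypotheses of the theorem give the remaining assumptions of Lemma 5.1, and also $M_0\ge M_*$. By Lemma B.4, the conclusion transfers to the true run. So for some $t_*\le T_0-1$, the excesses $M_0,\dots,M_{t_*}$ are positive and $M_{t_*}\ge c_*n$.

We next show that the excess stays this large. For each group at step $t$, take the largest possible sum of $k$ of its signs. Let $Z_t$ be the total over groups. Numbering a group's members $1,\dots,B$, its term is at least
$$s_1+\dots+s_k+2\cdot\mathbf 1(s_1=-1,\,s_B=1),$$
which has mean $1/2$ for fair signs. The largest sum is increasing in each sign, so its mean is also at least $1/2$ when $\varepsilon_i\ge0$.

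There are at least $n/(5B)$ groups, and the partitions are independent of the signs. Hoeffding's inequality gives $Z_t\ge n/(20B)$ for all $1\le t<T$, except with probability $Te^{-cn}\le\delta$.

Suppose that $M_0,\dots,M_{t-1}\ge1$ and $M_{t-1}\ge c_*n$. Lemma B.1 gives $\gamma_{j,r}^{(t)}\ge aU$ and $\Gamma_t/2\ge aU$, where $a=c_*/16$. Call $i\in I_t$ *exceptional* if $|\nu_i|\ge aU$. By Lemma B.2, there are at most $C'nH^2/\Lambda_*^2$ exceptional samples.

In a group with no exceptional sample, every clean sample outranks every noisy one. Therefore
$$M_t\ge Z_t-2B\cdot C'nH^2/\Lambda_*^2\ge n/(40B)\ge c_*n.$$
By induction, item 1 holds for all $t_*<t\le T$. Lemma B.3 gives item 2. It also shows that the network predicts $y_i$ on every non-exceptional sample, which is item 3. ∎

*Proof of Theorem 4.3.* Here $H=T$. In both runs and for arbitrary selected sets, the entrywise bound of Lemma A.1 gives
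$$|\langle w_{j,r},\xi_i\rangle-\sigma_\xi^2d\,\rho_{j,r,i}|\le C'T\eta\sigma_\xi^2\sqrt{d\log(n/\delta)}\le\frac{\alpha\eta\sigma_\xi^2d}{16n}.\tag{9}$$
Once a network has been trained on sample $i$, we have $j\tilde y_i\rho_{j,r,i}\ge\alpha\eta/(4n)$ for all its filters. By (9), $\langle w_{j,r},\xi_i\rangle$ has sign $j\tilde y_i$ from then on.

In the linearized run, a sample that this network has used $q\ge1$ times therefore has self-term
$$\nu_i^\circ=\frac{\eta\sigma_\xi^2d}{2n}\Big[b_i+\alpha b_i'+(q-1)(1+\alpha^2)\Big].$$
Here $b_i$ and $b_i'$ are the average slopes at its first use, over the filters with $j=\tilde y_i$ and $j=-\tilde y_i$ respectively. Each takes at most $2m+1$ values. Unused samples have $\nu_i^\circ=0$. So the self-terms take at most $J:=10Tm^2$ values.

By Lemma B.2, (A1) holds with this $J$ and $\ell=C'TU/\Lambda$. By Lemma B.1, (A2) holds with $K=c\Lambda/(m^2T^2)$. Apply Lemmas A.2, 5.1 and B.4 with $M_*=\varepsilon n/10$. For some $t_*<T$, the true run has positive excesses through step $t_*$ and $M_{t_*}\ge c_*n/J$. Lemmas B.1 and B.3, with $a=c_*/(16J)$, give the error bound at time $t_*+1$.

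In self-teaching, every sample in the pool is used at step $0$. So (9) gives $\nu_i\ge\alpha\eta\sigma_\xi^2d/(8n)$ at all later times. Meanwhile,
$$|g(\pm\mu)|\le4TU=4Tn\,\mathrm{SNR}^2\cdot\eta\sigma_\xi^2d/n.$$
All margins in the pool are thus positive when $Tn\,\mathrm{SNR}^2\le1/C$. ∎

*Proof of Theorem 4.4.* Assume $T\ge\log_2(2n)$, since otherwise there is nothing to prove. The signs are fair, so $R_0$ is empty. Take $M_*=\delta\sqrt n\ge1$. Each value of $M_0$ has probability $O(n^{-1/2})$, so $|M_0|\ge M_*$ with probability $1-O(\delta)$.

With $K=c\Lambda_*/H$, the hypothesis gives $KM_*\ge C_0\sqrt{n\log(n/\delta)}$. The proof of Theorem 4.2 then shows that, outside an event of probability $O(\delta)$, the inequality $M_0\ge M_*$ implies the claim with $\omega=1$.

Replacing $(y,\mu)$ by $(-y,-\mu)$ leaves the inputs, observed labels and training unchanged. It negates $M_0$ and gives another instance of the same model. So, outside another such event, $M_0\le-M_*$ implies the claim with $\omega=-1$. ∎

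## Appendix C. Analysis without Sample Selection

*Proof of Theorem 4.5.* Work on the event of Lemma A.1, with $\gamma$ and $\rho$ as in Appendix B. Put
$$h=\eta\sigma_\xi^2d/n\le n^{-1/2},\qquad\kappa=1+\alpha^2,\qquad\zeta=6/\sqrt n.$$
Starting from zero, define
$$A_i^{(t+1)}=(1-\lambda)A_i^{(t)}+h\psi_i^{(t)},\qquad A^{(t+1)}=(1-\lambda)A^{(t)}+h\psi(\kappa A^{(t)}).$$

For each $z$, the map $a\mapsto(1-\lambda)a+h\psi(\kappa a+z)$ is increasing. So $A^{(t)}$ is nondecreasing in $t$. Since $\psi(\kappa A)\le e^{-A}$, each step raises $e^{A}$ by at most $2h$. Thus
$$h/2\le A^{(t)}\le\log(3T)\qquad(1\le t\le T).$$
The coefficient $b_{j,r,i}=j\tilde y_i\sigma_\xi^2d\,\rho_{j,r,i}$ obeys the recursion for $A_i$, with an extra factor $\sigma'(\langle w_{j,r},\xi_i\rangle)$ in the increment. Hence $\alpha A_i\le b_{j,r,i}\le A_i$.

**Step 1: The loss derivatives stay balanced.** We prove by induction that, for all $i$,
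$$|A_i^{(t)}-A^{(t)}|\le\zeta,\qquad|\tilde y_if(W^{(t)},x_i)-\kappa A_i^{(t)}|\le\zeta.\tag{10}$$
At $t=0$ this holds because $|f|\le2\iota D\le h$.

Assume (10) before time $t$. The first inequality at time $t$ follows from monotonicity. Indeed, for some $|z|\le\zeta$,
$$A_i^{(t)}\le(1-\lambda)(A^{(t-1)}+\zeta)+h\psi(\kappa A^{(t-1)}+\kappa\zeta+z)\le A^{(t)}+\zeta,$$
and the lower bound is symmetric.

Since $\log\psi$ is $1$-Lipschitz,
$$e^{-3\zeta}\le\psi_i^{(u)}/\psi(\kappa A^{(u)})\le e^{3\zeta}\qquad(u<t).\tag{11}$$
So $A^{(u)}/2\le A_i^{(u)}\le2A^{(u)}$ for $u\le t$. At every time $1\le u\le t$, Lemma A.1 gives
$$|j\tilde y_i\langle w_{j,r},\xi_i\rangle-b_{j,r,i}|\le C'nA^{(u)}\sqrt{\frac{\log(n/\delta)}d}+\frac h{\sqrt d}\le\frac{A^{(u)}}{\sqrt n\log(3T)}.$$
In particular,
$$j\tilde y_i\langle w^{(u)}_{j,r},\xi_i\rangle\ge\alpha A^{(u)}/4.\tag{12}$$

After step $0$, the slopes are therefore $1$ for $j=\tilde y_i$ and $\alpha$ for $j=-\tilde y_i$. Step $0$ contributes at most $h$ to each coefficient. It follows that
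$$|\nu_i^{(t)}-\kappa A_i^{(t)}|\le2h+2/\sqrt n.$$

For the signal, $n_0\ge1$ gives $n\,\mathrm{SNR}^2\le n/\sqrt d$. By (5),
$$|\gamma_{j,r}^{(t)}|\le\mathrm{SNR}^2\Big(h+\sum_iA_i^{(t)}\Big)\le\frac{A^{(t)}}{\sqrt n\log(3T)}.$$
Since $|g(\pm\mu)|\le2\max|\gamma_{j,r}|\le2/\sqrt n$, this proves (10). Moreover, (12) gives $\nu_i^{(t)}\ge\alpha A^{(t)}/4>|g(\pm\mu)|$. So every observed label is fitted.

**Step 2: The signal stays small.** Let $\hat\varepsilon=\varepsilon+\sqrt{2\log(1/\delta)/n}$. By Hoeffding's inequality, with probability $1-O(\delta)$ we have $|\sum_{i:y_i=y}s_i|\le n\hat\varepsilon$ for both values of $y$. By (11) and $\hat\varepsilon\ge n^{-1/2}$,
$$\Big|\sum_{i:y_i=y}\psi_i^{(u)}s_i\Big|\le C'n\hat\varepsilon\,\psi(\kappa A^{(u)}).$$
Summing the increments (5) and using (3) gives
$$|\Gamma_t|\le C'\hat\varepsilon\,n\,\mathrm{SNR}^2A^{(t)}.\tag{13}$$

**Step 3: Test error.** Let $v$ be the unit vector along $\sum_i\tilde y_i\xi_i$. This sum has norm at most $2\sigma_\xi\sqrt{nd}$. So by (12), every filter satisfies
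$$j\langle w_{j,r}^{(t)},v\rangle\ge\frac{cA^{(t)}}{\sigma_\xi}\sqrt{n/d}.$$

Write a fresh noise patch as $\xi=\xi'+\sigma_\xi Zv$, where $Z$ is standard normal and independent of $\xi'$. Since $\sigma'\ge\alpha$, the value $g(\xi)$ increases with $Z$ at rate at least $cA^{(t)}\sqrt{n/d}$. By (13), the values of $Z$ for which
$$-g(\mu)\le g(\xi)\le-g(-\mu)$$
form an interval, possibly empty, of length at most $2C'\hat\varepsilon\Lambda$.

The variable $Z$ lies outside this interval with probability at least $2\Phi(-C'\hat\varepsilon\Lambda)$. In that case, at least one of the two equally likely inputs $[\pm\mu,\xi]$ is misclassified. Hence $L^{0-1}(W^{(t)})\ge\Phi(-C'\hat\varepsilon\Lambda)$. ∎

*Proof of Proposition 4.6.* The signals $\mu$ and $-\mu$ give the same input distribution and opposite true labels. So the two errors of any classifier sum to $1$. The corresponding laws $P,P'$ of the training set satisfy
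$$\mathrm{KL}(P\|P')=n\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le3n\varepsilon^2.$$
For every event $\mathcal E$, we have $P(\mathcal E)+P'(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Bretagnolle and Huber, 1979). Apply this to the event that the output has error at least $1/2$ under the signal $\mu$. ∎
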